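# Learning Polytopes from Coarse Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an unknown intersection of $k$ halfspaces in $n$ dimensions, to be learned under an arbitrary distribution from labeled examples and membership queries. A polynomial-time algorithm is known if queries can be placed at very precise real points and are answered exactly. We study what remains possible when queries are coarse. On the Boolean cube, we give a $\mathrm{poly}(n,k)$-time algorithm whenever the positive examples have normalized margin at least $C\log^{3/2}(nk)/\sqrt n$. Under standard assumptions, no such algorithm exists at margin $o(\sqrt{\log n}/\sqrt n)$. This locates the threshold for polynomially many halfspaces up to a logarithmic factor. In $\mathbb R^n$, we allow adversarial answers within distance $r$ of the boundary. Blum, Chalasani, Goldman and Slonim (1995) learned two halfspaces in this model and left larger intersections open. We learn any number of halfspaces in polynomial time, outside a band of width $O(r\log(nk))$. Both algorithms work by repeatedly averaging negative examples.

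## 1 Introduction

Many classifiers accept an input when it satisfies a list of linear conditions. Examples include CNF formulas and each class of a multiclass linear classifier. The accepted region is an intersection of halfspaces, which we call a *polytope* even if it is unbounded. Learning polytopes from random examples is hard under lattice assumptions (Klivans and Sherstov, 2009; Tiegel, 2024). If the learner may also ask for the labels of points of its choice, Kwek and Pitt (1998) learn $k$ halfspaces in $\mathbb R^n$ in time polynomial in $n$, $k$ and the bit length.

That result relies on exact answers extremely close to a facet, and two classical settings deny such access. If the features are Boolean, queries must be vertices of the cube. If the boundary is ambiguous, or the owner of a model deliberately perturbs borderline decisions, answers near a facet cannot be trusted. We therefore ask: (i) at which margins do Boolean queries make polytopes learnable in polynomial time, and (ii) can many halfspaces be learned when answers near the boundary are adversarial? Blum et al. (1995) solved the second problem for two halfspaces and left larger intersections open.

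Known methods leave a wide gap. Without a margin, the Boolean problem contains CNF learning, for which queries do not help (Angluin and Kharitonov, 1995). With normalized margin $\rho$ and $k=n$ halfspaces, all running-time bounds we know of are superpolynomial as soon as $\rho\to0$. The difficulty with estimating a facet locally is that a small angular error becomes a large error at distant examples.

In this paper, we avoid local estimates. Among any $k+1$ negative points, two violate the same constraint, so their midpoint is negative. Coarse queries suffice to find a negative point near such a midpoint. After logarithmically many rounds of pairing, we obtain a large group whose average is close to a facet. A linear program then separates half of that group from all positive examples.

**Contributions.** We prove the following results.

- On $\{\pm1\}^n$, polytopes with $k$ facets are learnable in $\mathrm{poly}(n,k)$ time from Boolean queries, under every distribution with normalized margin $C\log^{3/2}(nk)/\sqrt n$ (Theorem 3.6). The weights are unrestricted, and negative examples need no margin.
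- If one-way functions exist and juntas are hard to learn, the same problem is hard at normalized margin $o(\sqrt{\log n}/\sqrt n)$ (Theorem 4.2). Together, the two theorems settle question (i) up to a logarithmic factor.
- If answers within distance $r$ of the boundary are adversarial, polytopes are learnable in polynomial time outside a band of width $O(r\log(nk))$ (Theorem 3.7). This answers question (ii) for every $k$, at the price of a logarithmically wider band. It does not cover data that come as close as $r$ to the boundary, which Blum et al. allow for $k=2$.

**Related work.** Polytopes with normalized margin $\rho$ can be learned without queries in time $\mathrm{poly}(n)\,k^{\tilde O(\rho^{-1/2})}$ (Klivans and Servedio, 2008), or in time $\mathrm{poly}(k,1/\rho)\exp(O(\sqrt{n\log(1/\rho)\log k}))$ (Patel and Vempala, 2026). See also Arriaga and Vempala (2006) and Gottlieb et al. (2022). Alman et al. (2026) obtain time $2^{\sqrt n(\log n)^{O(k)}}$ without a margin. With Boolean queries, Gopalan et al. (2012) learn functions of $k$ bounded-weight halfspaces in time exponential in $k$.

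Querying combinations of examples goes back to Baum (1991). The closest precedent for our pairing step is the Horn learner of Angluin et al. (1992), which intersects two negative examples and queries the result. We also use the merge tree of Bentley and Saxe (1980), randomized rounding (Raghavan and Thompson, 1987), and the greedy covering argument of Blumer et al. (1989). Our lower bounds for query learners use the signature method of Angluin and Kharitonov (1995).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $[x,y]$ for a segment. The letters $C$ and $C_0$ denote sufficiently large absolute constants. We assume $n\ge2$.

## 2 Model Formulation

The target is
$$P=\{x\in\mathbb R^n: s_i(x)\ge0 \text{ for } i=1,\dots,k\},\qquad s_i(x)=b_i-a_i^\top x,\quad \|a_i\|=1 .$$
The *depth* of $x$ is $s(x)=\min_i s_i(x)$. For $x\in P$, it equals the distance to the boundary. We measure perturbations by the seminorm $\|v\|_P=\max_i|a_i^\top v|$, which is at most $\|v\|$.

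The learner knows $n$ and $k$. It receives independent examples from an unknown distribution $D$, labeled positive exactly when they lie in $P$. Its goal is to output, with probability $1-\delta$, a set $h$ with $D(h\triangle P)\le\epsilon$.

**Definition 2.1 (Margin).** The distribution $D$ has margin $\gamma$ if $s(x)\ge\gamma$ for $D$-almost every $x\in P$. On $\{\pm1\}^n$, the corresponding normalized margin is $\gamma/\sqrt n$.

**Boolean queries.** Here $D$ is supported on $\{\pm1\}^n$. The learner may ask for the true label of any point of $\{\pm1\}^n$, and of no other point.

**Unreliable queries.** Here the learner may query any rational point. It knows a radius $r>0$. The number $r$ and the coordinates of the examples are rationals of at most $\beta$ bits.

**Definition 2.2.** An oracle is *$r$-unreliable* if it accepts every $z$ with $s(z)>r$ and rejects every $z$ with $s(z)<-r$. Its other answers are arbitrary and may depend on the whole interaction.

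This includes every oracle that is correct at distance more than $r$ from the boundary, as in Blum et al. (1995).

## 3 Learning with Coarse Queries

Throughout this section, $S$ is a finite set of positive examples of depth at least $\gamma$, the point $x_0\in S$ is fixed, and $Y$ is a finite set of negative examples. We seek a halfspace that contains $S$ and excludes an $\Omega(1/k)$ fraction of $Y$.

### 3.1 Separation from an average

For points $p_1,\dots,p_N$, consider the following linear program over affine functions $\ell$:
$$\min_\ell\ \frac1N\sum_{j=1}^N\max\{0,\ell(p_j)\}\qquad\text{s.t.}\quad \ell(x)\ge1\ \text{ for all }x\in S. \tag{1}$$

**Lemma 3.1.** *Let $p_j\in[y_j,x_0]$ for $j=1,\dots,N$, and let $\bar p$ be their average. Suppose that, for some $i$ and $\nu\ge0$, we have $s_i(p_j)\ge-\nu$ for all $j$ and $s_i(\bar p)+\nu\le\gamma/4$. Then every optimal solution of (1) satisfies $\ell(y_j)\le1/2$ for at least $N/2$ indices $j$.*

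The lemma does not require the points to violate a common constraint, and the program does not need to know $i$. It is enough that no point lies far outside $P$ and that the average is not deep inside $P$.

### 3.2 Algorithmic framework

We call a point *rejected* if it is a negative example or has received a negative answer. Its *type* is the smallest $i$ with $s_i(z)=s(z)$. Types appear only in the analysis. The algorithm has an integer parameter $B\ge2$ and uses two subroutines, Boundary and Merge.

> **Algorithm 1** Separating scheme
>
> 1. **Input:** $S$, $Y$ and $B$.
> 2. Let $L$ be the least integer with $N_0:=2kB^L\ge C_0nk^2$. Draw $y_1,\dots,y_{N_0}$ independently and uniformly from $Y$.
> 3. For each $j$, set $(p_j,z_j)\leftarrow\mathrm{Boundary}(y_j)$ and place the node $(z_j,\{j\})$ on level $0$.
> 4. For $l=0,\dots,L-1$, repeat the following while level $l$ has more than $k(B-1)$ nodes:
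>    - Choose any $k(B-1)+1$ of them. Call Merge on the points of each $B$-element subset until a call returns a point $z$. Abort if none does.
>    - Delete those $B$ nodes. Place $(z,I)$ on level $l+1$, where $I$ is the union of their index sets.
> 5. Choose a node $(z,I)$ on level $L$ and solve (1) for $(p_j)_{j\in I}$.
> 6. **Return:** $H=\{x:\ell(x)\ge1\}$.

Note that $L=O(1+\log(nk)/\log B)$ and $N_0\le C_0Bnk^2$.

**Definition 3.2.** A run of Algorithm 1 is *$\nu$-accurate* if the following hold.

- (A1) Every rejected point has depth at most $\nu$.
- (A2) Each call $\mathrm{Boundary}(y)$ returns $p\in[y,x_0]$ and a rejected point $z$ with $s(p)\ge-\nu$ and $\|z-p\|_P\le\nu$.
- (A3) Each call to Merge either fails or returns a rejected point $z$ with $\|z-\bar z\|_P\le\nu$, where $\bar z$ is the average of its arguments. It does not fail if all its arguments have the same type.

**Proposition 3.3.** *If a run is $\nu$-accurate and $\gamma\ge4(L+3)\nu$, then it returns $H\supseteq S$ with $y_j\notin H$ for at least $N_0/(4k)$ indices $j$.*

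Each level multiplies the group size by $B$ and adds only $\nu$ to the error. The required margin is therefore independent of the diameter of the data. We now implement the subroutines in each model.

**Boolean queries.** We take $B=2$. A *rounding* of $p\in[-1,1]^n$ is a random point of $\{\pm1\}^n$ with independent coordinates and mean $p$.

Boundary maintains a negative pair $(p,z)$ and a positive pair $(p',z')$, initially $(y,y)$ and $(x_0,x_0)$. It queries a rounding $Z$ of $q=(p+p')/2$, and replaces the pair having the label of $Z$ by $(q,Z)$. It returns $(p,z)$ once $\|p-p'\|\le1$.

Merge draws a rounding $Z$ of the midpoint $\bar z$. It queries $Z$ and $2\bar z-Z$, and returns a negative one if there is any.

**Lemma 3.4.** *With these subroutines, a run is $\nu$-accurate with probability at least $9/10$, for some $\nu=O(\sqrt{\log(nk)})$.*

**Unreliable queries.** Now the oracle may accept an average that lies slightly outside $P$. We push the average beyond the unreliable region using a set $G\subset\mathbb R^n$. We call $G$ a *probing set* if
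$$\max_{g\in G}a_i^\top g>1\ \text{ for every } i,\qquad \|g\|_P\le13\ \text{ for every } g\in G. \tag{2}$$

Each run draws a fresh $G$. Boundary performs the bisection above without rounding and stops once $\|p-p'\|\le r$. Merge queries $\bar z+2rg$ for all $g\in G$, and returns a rejected one if there is any.

**Lemma 3.5.** *Without knowing $P$, one can sample in $\mathrm{poly}(n,k)$ time a set that is a probing set with probability at least $9/10$. A run that uses a probing set is $26r$-accurate.*

**Covering.** The learner draws $m$ examples and runs Algorithm 1 repeatedly. It keeps $H$ whenever $H$ excludes at least $|Y|/(8k)$ points of $Y$, and deletes those points from $Y$. When $Y$ is empty, it outputs the intersection of the kept halfspaces. If $S$ is empty, it outputs the empty set.

**Theorem 3.6.** *Let $D$ be any distribution on $\{\pm1\}^n$ with margin $\gamma\ge C\log^{3/2}(nk)$. With Boolean queries, in time $\mathrm{poly}(n,k,1/\epsilon,\log(1/\delta))$, the learner outputs an intersection $h$ of $O(k\log m)$ halfspaces such that $D(h\triangle P)\le\epsilon$ with probability at least $1-\delta$.*

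In $\mathbb R^n$, probing sets can also discard shallow positive examples, so no assumption on the margin is needed.

**Theorem 3.7.** *Let $D$ be arbitrary, let $B\ge2$, and define the band*
$$W=\Big\{x: 0\le s(x)\le Cr\Big(1+\frac{\log(nk)}{\log B}\Big)\Big\}.$$
*With any $r$-unreliable oracle, in time $(2k)^{O(B)}\mathrm{poly}(n,\beta,1/\epsilon,\log(1/\delta))$, one can compute an intersection $h$ of $O(k\log m)$ halfspaces such that $D((h\triangle P)\setminus W)\le\epsilon$ with probability at least $1-\delta$.*

The choice $B=2$ gives polynomial time and a band of width $O(r\log(nk))$. For $k=\mathrm{poly}(n)$ and any fixed $\eta>0$, the choice $B=\lceil n^{\eta/2}\rceil$ gives a band of width $O(r)$, at the cost of a factor $2^{O(n^\eta)}$ in time. The theorem also limits the protection that a model gains by perturbing borderline answers.

**Corollary 3.8.** *Let $f$ be a nonconstant $K$-class linear classifier with distinct affine scores. Suppose each query is answered with the label of some point within distance $r$ of it. If $f$ is constant on the ball of radius $Cr\log(nK)$ around almost every example, then $f$ is learnable in polynomial time.*

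## 4 Limits of Boolean Queries

We show that the margin in Theorem 3.6 is nearly the smallest possible. A *$w$-junta* is a Boolean function that depends on at most $w$ coordinates. In this section, learning from examples means reaching error $1/10$ with probability $2/3$, under every admissible distribution, in all sufficiently large dimensions. Any efficiently evaluable hypothesis is allowed.

**Assumption 4.1.** (a) One-way functions secure against polynomial-size circuits exist. (b) There is no constant $c$ such that, for every fixed $w$, the $w$-juntas on $\{\pm1\}^N$ are learnable from examples in time $O_w(N^c)$.

Hardness assumptions for juntas go back to Blum et al. (1993). Even under the uniform distribution, known algorithms have an exponent linear in $w$ (Valiant, 2015).

**Theorem 4.2.** *Suppose Assumption 4.1 holds, and let $\gamma(n)=o(\sqrt{\log n})$. Then no polynomial-time algorithm with Boolean queries learns intersections of $n^3$ halfspaces under all distributions on $\{\pm1\}^n$ with margin $\gamma(n)$. This remains true if all negative examples have depth at most $-\gamma(n)$.*

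The proof replaces each variable by a block of $\Theta(\log n)$ copies. Repetition creates a margin, but it would also let the learner query fractional values by mixing signs within a block. We prevent this with polynomially many constraints that force each block to be nearly constant and that themselves have a large margin.

Two further observations show that Theorem 3.6 needs its queries, and that without a margin queries do not help even for $k=2$.

**Proposition 4.3.** *Under Assumption 4.1(b), for every $\eta>0$, intersections of $n$ halfspaces on $\{\pm1\}^n$ with margin $n^{1/2-\eta}$ are not learnable from examples in polynomial time.*

**Proposition 4.4.** *Under Assumption 4.1(a), if intersections of two halfspaces on the cube are learnable in polynomial time with Boolean queries under all distributions, then they are learnable in polynomial time from examples.*

Thus, under Assumption 4.1, consider polynomially many halfspaces with normalized margin $n^{-c}$. Learning from examples is hard for every $c>0$. Learning with Boolean queries takes polynomial time for $c<1/2$ and is hard for $c\ge1/2$.

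## 5 Conclusion

We have shown that polytopes can be learned efficiently without precise access to their facets. On the cube, the critical margin for polynomially many halfspaces lies between $\sqrt{\log n}$ and $\log^{3/2}n$, with the lower bound conditional on Assumption 4.1. With unreliable answers, a logarithmic ratio between the margin and the unreliable radius suffices. We have not determined the exact power of the logarithm in either model.

# Supplementary Material

## A Additional Technical Material

We use the following published results.

**Fact A.1** (Talagrand, 1994). For a set family of VC dimension $v\ge1$, a sample of $Cv/\alpha^2$ or more independent points estimates the probabilities of all its members to within $\alpha$, with probability at least $9/10$.

Halfspaces have VC dimension $n+1$. We choose $C_0$ so that $C_0nk^2$ points suffice for $\alpha=1/(8k)$.

**Fact A.2** (Blumer et al., 1989). Intersections of at most $J$ halfspaces in $\mathbb R^n$ have VC dimension $O(nJ\log(2J))$. For a family of VC dimension $v$, a sample of $\frac C\epsilon\big(v\log\frac2\epsilon+\log\frac2\delta\big)$ independent points meets every member of probability greater than $\epsilon$, with probability at least $1-\delta$.

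**Fact A.3** (Rompel, 1990; Goldreich, 2004). Under Assumption 4.1(a), there is a polynomial-time signature scheme for $N$-bit messages with deterministic, stateless signing and the following property. A polynomial-size circuit given the verification key and a signing oracle has negligible probability of producing a valid signature for a message that it did not submit.

Fix a verification key, and write the verifier as a polynomial-size circuit of AND and NOT gates. A *transcript* is an assignment to the message, signature and gates that describes an accepting computation. Its length is $N'=\mathrm{poly}(N)$. The transcripts are the satisfying assignments of a CNF $\Psi$ with $O(N')$ clauses of width at most $3$. We write $u(x)$ for the transcript obtained by signing $x$.

## B Proofs

*Proof of Lemma 3.1.* The function $\ell^\star=(s_i+\nu)/\gamma$ is at least $1$ on $S$ and nonnegative at every $p_j$. Its objective value is therefore $\ell^\star(\bar p)\le1/4$. Let $\ell$ be optimal. By Markov's inequality, $\ell(p_j)\le1/2$ for at least half of the indices. For such an index, $\ell(p_j)$ is a convex combination of $\ell(y_j)$ and $\ell(x_0)\ge1$. Hence $\ell(y_j)\le1/2$. ∎

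*Proof of Proposition 3.3.* Among $k(B-1)+1$ nodes, some $B$ have the same type. By (A3), the run never aborts.

Let $N_l$ be the number of nodes ever placed on level $l$. At most $k(B-1)$ of them are left unmerged, so $N_{l+1}\ge(N_l-k(B-1))/B$. Equivalently, $N_{l+1}+k\ge(N_l+k)/B$. Thus $N_L+k>N_0/B^L=2k$, and level $L$ is nonempty.

Write $\bar p_I$ for the average of $(p_j)_{j\in I}$. We claim that each node $(z,I)$ on level $l$ satisfies
$$|I|=B^l,\qquad \|z-\bar p_I\|_P\le(l+1)\nu .$$
For $l=0$, this is (A2). Suppose $(z,I)$ is obtained from the nodes $(z^1,I_1),\dots,(z^B,I_B)$ on level $l$. Their index sets are disjoint and of equal size, so $\bar p_I$ is the average of the points $\bar p_{I_t}$. By (A3) and induction,
$$\|z-\bar p_I\|_P\le\|z-\bar z\|_P+\frac1B\sum_{t=1}^B\|z^t-\bar p_{I_t}\|_P\le(l+2)\nu .$$
This proves the claim.

Let $(z,I)$ be the chosen node on level $L$, and let $i$ be the type of $z$. By (A1) and the claim, $s_i(\bar p_I)\le(L+2)\nu$. Hence $s_i(\bar p_I)+\nu\le\gamma/4$. By (A2), $s_i(p_j)\ge-\nu$ for all $j$. Lemma 3.1 shows that $y_j\notin H$ for at least $B^L/2=N_0/(4k)$ indices. The constraints of (1) give $H\supseteq S$. ∎

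*Proof of Lemma 3.4.* A call to Boundary draws $O(\log n)$ roundings. There are fewer than $N_0$ successful merges, and each takes at most $(k+1)^2$ calls to find. A run thus draws at most $Q=\mathrm{poly}(nk)$ roundings.

For a rounding $Z$ of any point $q$, Hoeffding's inequality gives
$$\Pr\big[\|Z-q\|_P>t\big]\le2ke^{-t^2/2}.$$
This holds conditionally on the past, since each rounding uses fresh randomness. Set $\nu_0=\sqrt{2\ln(20kQ)}$ and $\nu=\nu_0+1$. With probability at least $9/10$, every rounding satisfies $\|Z-q\|_P\le\nu_0$. We work on this event.

Rejected points have negative depth, which gives (A1).

When Boundary stops, $z$ is negative and $\|z-p\|_P\le\nu_0$. Moreover, $z'\in P$ and
$$\|p-z'\|_P\le\|p-p'\|+\|p'-z'\|_P\le\nu .$$
Thus $s(p)\ge-\nu$, which gives (A2).

In Merge, every coordinate of $\bar z$ lies in $\{-1,0,1\}$, and $Z$ agrees with $\bar z$ on its nonzero coordinates. So $2\bar z-Z$ is a vertex of the cube. Both queries are within $\nu_0$ of $\bar z$ in $\|\cdot\|_P$. If both arguments have type $i$, then
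$$s_i(Z)+s_i(2\bar z-Z)=2s_i(\bar z)<0,$$
so one query is negative. This gives (A3). ∎

*Proof of Lemma 3.5.* Let $\Lambda=\lceil\log_2(nk)\rceil$ and $T=11^\Lambda\lceil\ln(20k)\rceil$. Let $G$ consist of $T$ independent copies of
$$g=\frac3\Lambda(\xi_1+\dots+\xi_\Lambda),$$
where the $\xi_t$ are independent and uniform on $\{\pm1\}^n$.

For a unit vector $a$, the variable $X=a^\top\xi_t$ is symmetric, with $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. The Paley–Zygmund inequality gives
$$\Pr[X\ge1/2]\ge\frac12\cdot\frac{(3/4)^2}{3}=\frac3{32}>\frac1{11}.$$
Hence $\Pr[a^\top g\ge3/2]\ge11^{-\Lambda}$. The first condition in (2) fails with probability at most $k\exp(-T\,11^{-\Lambda})\le1/20$.

By Hoeffding's inequality, $\Pr[|a^\top g|>13]\le2e^{-169\Lambda/18}\le2e^{-9\Lambda}$. Also, $kT\le22^\Lambda(4+\Lambda)\le110^\Lambda$. The second condition thus fails with probability at most $2(110e^{-9})^\Lambda<1/20$.

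Now let $G$ be a probing set. Every rejected point has depth at most $r$, which gives (A1).

When Boundary stops, $z=p$ is rejected, and $p'$ is either $x_0$ or an accepted point. Thus $s(p')\ge-r$ and $s(p)\ge-2r$, which gives (A2).

Every query of Merge is within $26r$ of $\bar z$ in $\|\cdot\|_P$. If all arguments have type $i$, then $s_i(\bar z)\le r$. For $g\in G$ with $a_i^\top g>1$, we get $s_i(\bar z+2rg)<-r$, so the oracle rejects this point. This gives (A3). ∎

The following lemma contains the part common to both learning theorems.

**Lemma B.1.** *Fix a set $W\subseteq P$ and a number $\nu$. Suppose that each run of Algorithm 1 is $\nu$-accurate with probability at least $9/10$, conditionally on the past. Let $Y$ be the negative examples in a sample of size $m$. Suppose $S$ contains every positive example outside $W$, and only examples of depth at least $4(L+3)\nu$.*

*Then, for a suitable $m=\mathrm{poly}(n,k,1/\epsilon,\log(1/\delta))$, the following holds except on an event of probability $2\delta/3$. The covering procedure ends within $O(k\log m+\log(1/\delta))$ runs, keeps $O(k\log m)$ halfspaces, and outputs $h$ with $D((h\triangle P)\setminus W)\le\epsilon$.*

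*Proof.* Consider one run. With conditional probability at least $4/5$, it is $\nu$-accurate and the conclusion of Fact A.1 holds for its draws from $Y$. By Proposition 3.3, $H$ then excludes at least a fraction $\frac1{4k}-\frac1{8k}=\frac1{8k}$ of $Y$, so it is kept.

Let $J=\lfloor8k\ln m\rfloor+1$. After $J$ halfspaces have been kept, $|Y|\le me^{-J/(8k)}<1$. By a Chernoff bound, $O(J+\log(1/\delta))$ runs suffice with probability $1-\delta/3$. We stop the procedure after that many runs.

The output contains $S$ and excludes every negative example. Hence $(h\triangle P)\setminus W$ contains no example. As $h$ ranges over intersections of at most $J$ halfspaces, these sets have VC dimension $O(nJ\log(2J))$, because $P$ and $W$ are fixed. Since $J=O(k\log m)$, a polynomial $m$ satisfies the requirement of Fact A.2 with failure probability $\delta/3$. ∎

*Proof of Theorem 3.6.* Let $S$ be the set of all positive examples, and let $W=\emptyset$. With $B=2$, we have $L=O(\log(nk))$. By Lemma 3.4, $4(L+3)\nu=O(\log^{3/2}(nk))$, which is at most $\gamma$ for large $C$. Lemma B.1 gives the error bound. Each run makes $\mathrm{poly}(nk)$ queries and solves one linear program of polynomial bit length. ∎

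*Proof of Theorem 3.7.* Set $\nu=26r$, $\gamma_0=4(L+3)\nu$ and $\gamma_1=13\gamma_0+14r$. For large $C$, the band $W$ contains every point with $0\le s(x)\le\gamma_1$.

We say that a positive example $x$ *passes* a set $G$ if the oracle accepts $x+(\gamma_0+r)g$ for every $g\in G$. Suppose $G$ is a probing set. If $s(x)\le\gamma_0$, the first condition in (2) yields a query of depth less than $-r$, so $x$ does not pass. If $s(x)>\gamma_1$, the second condition shows that every query has depth greater than $r$, so $x$ passes.

Draw $O(\log(2/\delta))$ independent sets using Lemma 3.5. With probability $1-\delta/3$, a strict majority of them are probing sets. Let $S$ consist of the positive examples that pass a strict majority of the sets. On this event, $S$ satisfies both requirements of Lemma B.1. That lemma and Lemma 3.5 give the error bound.

Each bisection takes $O(\beta+\log n)$ steps. A run makes at most $N_0\binom{kB}{B}\le N_0(ek)^B$ calls to Merge, each with $\mathrm{poly}(nk)$ queries. All points have bit length $\mathrm{poly}(n,k,B,\beta)$. The running time follows. ∎

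*Proof of Corollary 3.8.* Let $P_c$ be the set where the score of class $c$ is maximal. It is an intersection of at most $K$ halfspaces. Since the scores are distinct affine functions, $c$ is the unique maximizer in the interior of $P_c$. Outside $P_c$, we have $f\ne c$. Accepting exactly the answer $c$ therefore gives an $r$-unreliable oracle for $P_c$.

For large $C$, almost every example of class $c$ lies in $P_c\setminus W$, and almost every other example lies outside $P_c$. Apply Theorem 3.7 to each class with $B=2$ and parameters $\epsilon/K$ and $\delta/K$. Predict any class whose hypothesis contains the input. A union bound completes the proof. ∎

For the lower bounds, we state the argument of Angluin and Kharitonov (1995) in the form that we need.

**Lemma B.2.** *Suppose Assumption 4.1(a) holds. Let $\mathrm{Enc}$ map transcripts to $\{\pm1\}^n$, and let $\mathrm{Dec}$ map $\{\pm1\}^n$ to transcripts or to $\bot$, with $\mathrm{Dec}(\mathrm{Enc}(u))=u$. Suppose both are computable in polynomial time from the verification key.*

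*Suppose also that, for each target $f$ in a class on $\{\pm1\}^N$, there is a polytope $P$ with the following property: a vertex $z$ lies in $P$ exactly when $\mathrm{Dec}(z)$ is a transcript whose message is positive for $f$. Then a polynomial-time query learner for these polytopes, under the distributions of $\mathrm{Enc}(u(x))$, yields a learner for the class from examples, with polynomial overhead.*

*Proof.* Generate a key pair and run the query learner with $\epsilon=\delta=1/10$. Replace each example $(x,f(x))$ by $(\mathrm{Enc}(u(x)),f(x))$. Answer a query $z$ as follows.

- If $\mathrm{Dec}(z)=\bot$, answer negative.
- If the message of $\mathrm{Dec}(z)$ is an earlier example, return the label of that example.
- Otherwise, abort.

Every answer given is correct. An abort exhibits a valid signature of a message that was never signed. Suppose aborts had non-negligible probability for some sequence of targets and distributions. By averaging, we could fix the labeled examples and obtain polynomial-size forging circuits, contradicting Fact A.3.

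So with probability $9/10-o(1)$, the learner returns $h$ with error at most $1/10$. The hypothesis $x\mapsto h(\mathrm{Enc}(u(x)))$, which uses the signing key, has the same error for $f$. ∎

*Proof of Theorem 4.2.* Suppose such an algorithm exists. Fix $w\ge3$ and a $w$-junta $f$ on $\{\pm1\}^N$. Write $f$ as a CNF with at most $2^w$ clauses of width $w$.

Set $R=2\lceil\log_2N'\rceil$ and $n=N'R$. Split $z\in\mathbb R^n$ into blocks $z^{(1)},\dots,z^{(N')}$ of length $R$, and let $\mu_j$ be the average of block $j$. The map $\mathrm{Enc}$ repeats each coordinate of a transcript $R$ times. The polytope $P$ has two families of constraints:
$$\xi^\top z^{(j)}\le\frac R{2w}\qquad\text{for all } j\text{ and all }\xi\in\{\pm1\}^R\text{ whose entries sum to }0, \tag{3}$$
$$\sum_{j\in\kappa}(1+\sigma_j\mu_j)\ge1\qquad\text{for each clause }\bigvee_{j\in\kappa}(u_j=\sigma_j)\text{ of }\Psi\text{ or of }f. \tag{4}$$
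There are at most $N'2^R+O(N')+2^w$ constraints. Since $2^R\le4N'^2$, this is at most $n^3$ for large $N$.

We first describe the vertices of the cube that lie in $P$. Suppose the minority sign occurs $t\le R/2$ times in block $j$. Choose $\xi$ to agree with the block except on $R/2-t$ majority entries. Its entries sum to zero, and
$$\xi^\top z^{(j)}=2t=R(1-|\mu_j|).$$
Thus (3) implies $|\mu_j-u_j|\le1/(2w)$, where $u_j=\operatorname{sign}\mu_j$. The left side of (4) is then within $1/2$ of twice the number of true literals. So, given (3), a constraint in (4) holds exactly when $u$ satisfies its clause.

Define $\mathrm{Dec}(z)=u$ if (3) holds and $u$ satisfies $\Psi$, and $\mathrm{Dec}(z)=\bot$ otherwise. These maps and $P$ satisfy the hypotheses of Lemma B.2.

We next compute the margin at an encoded transcript. Its blocks are constant, so the left side of (3) vanishes. Since $\|\xi\|=\sqrt R$, the normalized slack in (3) is $\sqrt R/(2w)$.

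The left side of (4) is $0$ if the clause is false and at least $2$ if it is true. Its gradient has norm $\sqrt{|\kappa|/R}\le\sqrt{w/R}$. Hence positive examples have depth at least $\sqrt R/(2w)$, and negative examples have depth at most $-\sqrt{R/w}$.

For large $N$, we have $R\ge\log_2n$, and therefore $\sqrt R/(2w)\ge\gamma(n)$. The assumed algorithm applies, and Lemma B.2 gives a learner for $w$-juntas from examples. The dimension $n$ and the cost of the simulation are bounded by a polynomial in $N$ whose degree does not depend on $w$. This contradicts Assumption 4.1(b). ∎

*Proof of Proposition 4.3.* Let $c=\lceil1/\eta\rceil$. Repeat each of the $N$ input coordinates $R=N^c$ times, so that $n=N^{c+1}$. Use only the constraints (4) for the clauses of a $w$-junta. For large $N$, there are at most $2^w\le n$ constraints, and the margin is
$$\sqrt{R/w}=n^{1/2-1/(2c+2)}/\sqrt w\ \ge\ n^{1/2-\eta}.$$
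A polynomial-time learner would learn $w$-juntas with an exponent independent of $w$. ∎

*Proof of Proposition 4.4.* We use $\{0,1\}$ coordinates, which is an affine change of variables. Extend each transcript by one bit $e=a\oplus b$ for each gate $c=a\wedge b$. That gate is then equivalent to the equation $a+b-2c-e=0$. A gate $c=\neg a$ is equivalent to $a+c-1=0$, and acceptance is one more linear equation.

Write these equations as $E_t(z)=0$. Each $E_t$ is integer-valued with $|E_t|\le3$ on the cube. Set $E=\sum_t4^tE_t$. If $t$ is the first index with $E_t(z)\ne0$, then $E(z)$ is not divisible by $4^{t+1}$. Hence $E(z)=0$ exactly on the extended transcripts.

Let the target be $\{x:f_1(x)\ge0,\ f_2(x)\ge0\}$ with $f_1,f_2$ affine, and let $M$ exceed $|f_1|$ and $|f_2|$ on the cube. Writing $x$ for the message part of $z$, define
$$P=\{z: f_1(x)+ME(z)\ge0,\ \ f_2(x)-ME(z)\ge0\}.$$
If $E(z)\ne0$, one constraint fails. If $E(z)=0$, then $z\in P$ exactly when $x$ is positive. Let $\mathrm{Enc}$ append the extra bits. Let $\mathrm{Dec}$ remove them when $E(z)=0$, and return $\bot$ otherwise. Lemma B.2 completes the proof. ∎
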